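# Smallest Sets of Proto-Rules for Hierarchical Rule Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Glanois et al. showed that three proto-rules generate all function-free Horn clauses with at most two body atoms over unary and binary predicates. For every arity $k\ge2$ and every body size $m\ge2$, we determine the least number of proto-rules of that arity and body size that generate the corresponding fragment, and we construct an optimal set. The number is $k-1+\max\{1,b(k,m)\}$, where $b(k,m)$ counts an explicit family of hypergraphs. It equals $\lfloor 3k/2\rfloor$ for $m=2$ and has order $k^{2^{m+1}-2m-3}$ for fixed $m$. The lower bound holds even against recursive programs that only have to agree with the target clause on finite data. We also quantify how many templates are saved by wider auxiliary predicates and by longer bodies.

## 1 Introduction

Many methods for inductive logic programming (ILP), both symbolic and differentiable, build their hypotheses from second-order templates (Cropper and Muggleton, 2014; Evans and Grefenstette, 2018). Each extra template enlarges the search, while a missing one may put the target out of reach. One would therefore like to know how few templates suffice for a given class of programs.

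We study this question for the *proto-rules* of Glanois et al. (2021), whose body atoms also accept predicates of lower arity. Their hierarchical model creates one auxiliary predicate per proto-rule in each layer, so the number of proto-rules is the width of the model. Their main theorem says that, given $\mathtt{True}$ and $\mathtt{Equal}$, a set $\mathcal R_0$ of three proto-rules has the same hypothesis space as all clauses of arity at most two with at most two body atoms. It does not cover higher arities or longer bodies, and it does not exclude a smaller set.

We extend the theorem to every arity and every body size, with a matching lower bound. The answer is governed by a family of clauses that we call *bricks*. Every complete set must contain each brick of the largest allowed size. Conversely, these bricks and one projection per lower head arity suffice, apart from three small cases in which no such brick exists and one other rule takes their place. In particular, no rule has to be spent on permuting or identifying arguments.

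**Contributions** Our results are: (1) an optimal set of proto-rules for every fragment, with a lower bound that allows recursion (Section 4.1); (2) closed forms and growth rates for its size (Section 4.1); (3) tight trade-offs between the number of templates and their arity or length (Section 4.2).

## 2 Related Work

**Reduction of meta-rules** Cropper and Muggleton (2014) reduce sets of meta-rules under entailment. Cropper and Tourret (2020) use derivability instead. They compute irredundant sets for particular finite fragments and study which infinite fragments reduce to finite ones. Tourret and Cropper (2019) prove that the clause shaped like $K_4$ is irreducible by counting the variables that cross each partition of its atoms. Our definition of a prime clause takes up this idea. These works do not use $\mathtt{True}$, $\mathtt{Equal}$ or adaptive arities, so their counts are not directly comparable with ours. Patsantzis and Muggleton (2021) start from very general templates and let the learner search for the variable pattern, whereas here that pattern is fixed.

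**Proto-rules** The closest result is the theorem of Glanois et al. (2021), which is the upper bound in the case $k=m=2$. They also illustrate why three or four body atoms add nothing at arity two, and they leave higher arities for later study. We know of no earlier determination of the minimum number of templates for general $k$ and $m$.

**Algebras of graphs and relations** Conjunctive operations on binary relations have long been studied through graphs (Jónsson, 1991; Cosme-Llópez and Pous, 2017). Our case $k=2$ reflects the classical decomposition of graphs into series, parallel and 3-connected parts (Tutte, 1966). Yau (2015) gives six kinds of generators for undirected wiring diagrams, with no bound on intermediate arities.

**Borrowed techniques** We use canonical databases (Chandra and Merlin, 1977), the tree-orientation argument for tangles (Robertson and Seymour, 1991), and the usual generators of the partition monoid (Halverson and Ram, 2005). Our extension operations are modelled on the edge additions and vertex splits of Tutte (1961). The appendix proves the versions we need.

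## 3 Background

We first fix our conventions for derivations, then turn to proto-rules.

**Notations** Tuples of variables are bold. The atoms of a clause $C$ are numbered $0,\dots,n$, atom $0$ being the head, and $n$ is the *size* of $C$. Its *arity* is the largest number of arguments of an atom. We write $C_i$ for the set of variables of atom $i$. The *degree* $\deg x$ of a variable is the number of atoms containing it, and $x$ is *shared* if $\deg x\ge2$. Throughout, $k,m\ge2$.

### 3.1 Clauses and Derivations

Clauses are definite and contain no functions or constants. Bodies are multisets, and a head variable need not occur in the body. The set $\mathcal P$ contains infinitely many predicates of each positive arity. There are also two built-in predicates, defined by the facts $\mathtt{True}\leftarrow$ and $\mathtt{Equal}(X,X)\leftarrow$. The fragment $\mathcal F^k_m$ consists of the clauses over $\mathcal P$ of arity at most $k$ and size at most $m$.

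We represent SLD-resolution by *derivation trees*. The nodes are clauses with disjoint sets of variables. Each non-root node is attached to a body atom of its parent having the same predicate as its own head, with at most one child per atom. Unattached body atoms are *open*. Along each attachment, the two argument lists are identified position by position. The *result* of the tree has the head of the root as its head and the open atoms as its body, after all these identifications.

### 3.2 Proto-Rules and Hypothesis Spaces

A *proto-rule* has the form
$$\mathrm H(\mathbf U_0)\leftarrow\overline{\mathrm B}_1(\mathbf U_1)\wedge\dots\wedge\overline{\mathrm B}_n(\mathbf U_n),$$
with distinct predicate variables and nonempty tuples. In an *instance*, $\mathrm H$ becomes a predicate of $\mathcal P$ of arity exactly $|\mathbf U_0|$. Each $\mathrm B_i$ becomes a predicate of some arity $a\le|\mathbf U_i|$, possibly built-in, applied to the first $a$ arguments. We identify a proto-rule with its instance by distinct predicates of full arity. Conversely, any clause can be read as a proto-rule.

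A set $\mathcal R$ of proto-rules *derives* a clause over $\mathcal P$ if that clause is the result of a tree made of instances of $\mathcal R$ and built-in facts. These clauses form the *hypothesis space* $\mathcal R[\mathcal P]$. Likewise, $\mathcal F^k_m[\mathcal P]$ is the set of results of trees with nodes in $\mathcal F^k_m$. The theorem of Glanois et al. reads $\mathcal R_0[\mathcal P]=\mathcal F^2_2[\mathcal P]$.

Two properties follow from the definitions.

* **(D1)** Replacing a connected part of a tree by its result does not change the result of the tree. Hence hypothesis spaces are closed under resolution. Merging built-in facts into their parents also shows that $\mathcal R[\mathcal P]\subseteq\mathcal F^k_m[\mathcal P]$ when all members of $\mathcal R$ have arity at most $k$ and size at most $m$.
* **(D2)** The head of the root and the open atoms can be instantiated afresh. So a derived clause remains derivable if we rename predicates, shorten a body atom to a prefix, delete a body atom (*plugging* $\mathtt{True}$), or delete it and merge its first two arguments (*plugging* $\mathtt{Equal}$).

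For lower bounds we use a more permissive notion. Let $C$ have pairwise distinct predicates. We say that $\mathcal R$ *defines* $C$ if there is a finite set $\Pi$ of instances with the following property. Over every finite nonempty domain, and from every set of ground facts on the body predicates of $C$, forward chaining with $\Pi$ and the built-in facts gives the same facts on the head predicate as $C$ does. The program $\Pi$ may be recursive and may have several rules for one predicate.

We call $\mathcal R$ *complete* for $\mathcal F^k_m$ if it derives every clause of $\mathcal F^k_m$. We call it *weakly complete* if it defines every such clause with distinct predicates. A complete set is weakly complete: use a fresh predicate at each attachment that is not built-in, and take the nodes of the tree as $\Pi$.

## 4 Optimal Sets of Proto-Rules

### 4.1 Proposed Sets

**Bricks** For a set $I$ of atoms of a clause, let $\partial I$ be the set of variables occurring both in an atom of $I$ and in an atom outside $I$.

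* A clause is *$k$-full* if the arguments of each atom are $k$ distinct variables and every variable is shared.
* A clause of size at least two is *$r$-prime* if $|\partial I|>r$ whenever $I$ and its complement both contain at least two atoms, the head included.
* A *$(k,m)$-brick* is a $k$-full, $k$-prime clause of size $m$.

Two clauses are *isomorphic* if they differ only in names, in the order of arguments within atoms, and in the order of body atoms. Let $b(k,m)$ be the number of $(k,m)$-bricks up to isomorphism.

**Two body atoms** Our set $\mathcal R_{k,2}$ consists of
$$
\begin{array}{lll}
\mathfrak A_h:&\mathrm H(X_1,\dots,X_h)\leftarrow\overline{\mathrm B}(X_1,\dots,X_k)&(1\le h<k),\\[2pt]
\mathfrak J_0:&\mathrm H(X_1,\dots,X_k)\leftarrow\overline{\mathrm B}_1(X_2,\dots,X_k,X_1)\wedge\overline{\mathrm B}_2(X_2,X_1,X_3,\dots,X_k),\\[2pt]
\mathfrak J_j:&\mathrm H(\mathbf X,\mathbf Y,\mathbf W)\leftarrow\overline{\mathrm B}_1(\mathbf X,\mathbf Z,\mathbf W)\wedge\overline{\mathrm B}_2(\mathbf Z,\mathbf Y,\mathbf W)&(1\le j\le k/2).
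\end{array}
$$
Here $\mathbf X,\mathbf Y,\mathbf Z$ have length $j$, the tuple $\mathbf W$ has length $k-2j$, and all their variables are distinct.

**General case** The set $\mathcal R_{k,m}$ contains the rules $\mathfrak A_h$ and one representative of each $(k,m)$-brick. Appendix A prescribes the argument order of one representative, and the others are arbitrary. If $k=2$ and $m\in\{3,4,6\}$, there is no brick, and Appendix A gives a single rule to use instead.

**Theorem 4.1.** *Let $N(k,m)=k-1+\max\{1,b(k,m)\}$.*

1. *The set $\mathcal R_{k,m}$ has $N(k,m)$ proto-rules, of arity at most $k$ and size at most $m$, and $\mathcal R_{k,m}[\mathcal P]=\mathcal F^k_m[\mathcal P]$.*
2. *Let $\mathcal R$ be any set of proto-rules of arity at most $k$ and size at most $m$ that is weakly complete for $\mathcal F^k_m$. Then $\mathcal R$ contains an isomorphic copy of every $(k,m)$-brick, and $|\mathcal R|\ge N(k,m)$.*

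From now on, put $d=2^{m+1}-2m-3$.

**Corollary 4.2.**

1. *$N(k,2)=\lfloor3k/2\rfloor$.*
2. *For $m\ge3$, $b(2,m)$ is the number of 3-connected simple graphs with $m+1$ edges and one distinguished edge, up to isomorphism. For $m=2,\dots,8$, the values of $N(2,m)$ are $3,2,2,2,2,3,6$.*
3. *For fixed $m$, $N(k,m)=\Theta(k^d)$.*
4. *For fixed $k$, $N(k,m)=m^{(k-1+o(1))m}$.*

Thus $\mathcal R_0$ has optimal size, and its ternary counterpart needs exactly four rules. Two proto-rules generate the hypothesis space of $\mathcal R_0$ once three body atoms are allowed. Two also suffice for all binary clauses with up to six body atoms.

### 4.2 Wider and Longer Proto-Rules

Theorem 4.1 takes the templates from the fragment they must generate. We now relax each of its two bounds. In this section we count only *joins*, that is, proto-rules of size at least two.

First, let $J(k,m,s)$ be the least number of joins in a set that is complete for $\mathcal F^k_m$ and whose members have arity at most $k+s$ and size at most $m$.

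**Theorem 4.3.** *For all $k\ge2$ and $s\ge0$,*
$$J(k,2,s)=\left\lceil\frac{\lfloor k/2\rfloor+1}{3s+1}\right\rceil,\qquad J(k,m,s)=\Theta\!\left(1+\Big(\frac{k}{s+1}\Big)^{d}\right),$$
*with constants depending only on $m$. The lower bounds also hold for weakly complete sets.*

In particular, a single join with two body atoms suffices for $\mathcal F^k_2$ exactly when $3s\ge\lfloor k/2\rfloor$, that is, from arity about $7k/6$ onwards.

Second, we allow longer bodies while keeping the hypothesis space unchanged.

**Theorem 4.4.** *Let $M\ge m$ and $b(k,m)\ge1$. Among the sets $\mathcal R$ of proto-rules of arity at most $k$ and size at most $M$ with $\mathcal R[\mathcal P]=\mathcal F^k_m[\mathcal P]$, the least number of joins is*
$$\left\lceil b(k,m)\Big/\left\lfloor\frac{M-1}{m-1}\right\rfloor\right\rceil .$$

Appendix A proves Theorem 4.1, Appendix B proves Theorems 4.3 and 4.4, and Appendix C proves Corollary 4.2.

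## 5 Conclusion

We determined the smallest number of proto-rules for each fragment $\mathcal F^k_m$ and showed that recursion cannot lower it. With two body atoms the number is linear in the arity, whereas with three it already has order $k^7$.

These results concern expressivity over arbitrary background facts, without negation or constants. They do not say which set is easiest to train, and Glanois et al. report that some redundancy helps in practice. How the number of layers trades against the number of proto-rules is left for future work.

# Appendix

## A Expressivity Analysis

**Small bricks** The *type* of a variable is the set of atoms containing it. Let $c_S(C)$ be the number of variables of type $S$ in $C$.

**Lemma A.1.** *Up to isomorphism, the $k$-full clauses of size two are the $\mathfrak J_j$ with $0\le j\le k/2$, and they are $r$-prime for every $r$. For $m\ge3$, the $(2,m)$-bricks are the 3-connected simple graphs with $m+1$ edges, one of which is the head.*

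*Proof.* At size two, primality is vacuous. Fullness gives $c_{01}+c_{02}+c_{012}=k$ and the two symmetric equations. Hence $c_{01}=c_{02}=c_{12}=j$ and $c_{012}=k-2j$ for some $j$.

A 2-full clause is a loopless multigraph of minimum degree at least two, with variables as vertices and atoms as edges. Suppose it is 2-prime and has at least four edges. Two parallel edges, or the two edges at a vertex of degree two, would form a set $I$ with $|\partial I|\le2$. So the graph is simple with minimum degree at least three. If deleting a set $Z$ of at most two vertices disconnected it, the edges meeting one component would form a set $I$ with $\partial I\subseteq Z$ and at least three edges on each side. So the graph is 3-connected.

Conversely, suppose a simple graph has a set $I$ with $|\partial I|\le2$ and at least two edges on each side. Each side spans at least three vertices, hence a vertex outside $\partial I$. Then $\partial I$ separates the graph. ∎

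A simple graph of minimum degree at least three is either $K_4$ or has at least five vertices and eight edges. So for $k=2$ there is no brick of size 3, 4 or 6, there is exactly one of size 5, and those of size at least 7 have at least five variables.

**Minors** Call two variables of a clause *adjacent* if they occur in a common atom. We say that $C$ is a *minor* of $D$, written $C\preceq D$, if there are an injection $\iota$ from the atoms of $C$ to those of $D$ with $\iota(0)=0$, and pairwise disjoint sets $K_x$ of variables of $D$, one for each shared variable $x$ of $C$, such that:

* **(M1)** $K_x$ is connected under adjacency;
* **(M2)** $K_x$ meets $D_{\iota(i)}$ whenever $x\in C_i$.

Isomorphic clauses are minors of each other. We call the clauses of size at most one and arity at most $r$ the *$r$-wirings*.

**Lemma A.2.** *Let $C\preceq D$, both of arity at most $r$. If $\mathcal R$ derives $D$ and all $r$-wirings, then it derives $C$.*

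*Proof.* Let the atoms of $C$ be $P_i(\mathbf U_i)$ and those of $D$ be $Q_\ell(\mathbf V_\ell)$, on disjoint sets of variables. Let $\theta$ send each member of $K_x$ to $x$ and fix the other variables of $D$. Attach $D$ below the wiring $P_0(\mathbf U_0)\leftarrow Q_0(\mathbf V_0\theta)$. Below body atom $\ell$ of $D$, attach $Q_\ell(\mathbf V_\ell\theta)\leftarrow P_i(\mathbf U_i)$ if $\ell=\iota(i)$, and the fact $Q_\ell(\mathbf V_\ell\theta)\leftarrow$ otherwise. Each wiring uses its own copies of the variables.

Every identification joins a variable $y$ of $D$ to a copy of $y\theta$. So copies of distinct variables of $C$ stay distinct. Let $x$ be shared. Adjacent members of $K_x$ are merged by the wiring at their common atom, so by (M1) all of $K_x$ is merged. By (M2), it is merged with the copy of $x$ in every atom $P_i(\mathbf U_i)$ containing $x$. An unshared variable has only one copy. The result is therefore $C$. ∎

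**Lemma A.3.** *Every $C\in\mathcal F^k_m$ is a minor of a $k$-full clause of size $m$. If $C$ is $k$-prime of size $m$, that clause can be chosen to be a brick.*

*Proof.* Take the sets of shared variables of the atoms of $C$, and append empty sets until there are $m+1$ sets. While two sets have fewer than $k$ elements, put a new variable in both. If one such set remains, fill it with variables from another set. This gives a $k$-full clause having $C$ as a minor, with $K_x=\{x\}$. If no set was appended, each $\partial I$ has only grown. ∎

**Localization** The next lemma shows that a program cannot spread a prime clause over several rules.

**Lemma A.4.** *Let $C$ be $r$-prime with distinct predicates. If the members of $\mathcal R$ have arity at most $r$ and $\mathcal R$ defines $C$, then $C\preceq D$ for some $D\in\mathcal R$.*

*Proof.* Let $\Pi$ define $C$. Take the variables of $C$ as the domain and its body atoms as the input facts. Then $C$ deduces its own head, and so does $\Pi$. This deduction gives a derivation tree $T$ whose open atoms are the places where input facts are used. Let $E$ be its result. The grounding induces a map $g$ from the variables of $E$ to those of $C$ that sends head to head and body atoms to body atoms.

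Now take the variables of $E$ as the domain and its body atoms as the input facts. The tree $T$ shows that $\Pi$ deduces the head of $E$. Hence so does $C$, which gives a map $f$ of the same kind from $C$ to $E$. The predicates of $C$ are distinct, so $g\circ f$ fixes every atom of $C$. Thus $f$ is injective. Recall that each $f(x)$ is a class of identified variables of $T$.

Let *mark* $0$ be the head of the root. For $i\ge1$, let mark $i$ be an open atom that becomes the $f$-image of atom $i$ of $C$. The marks are distinct. Add a pendant leaf to $T$ for the head of the root and for each open atom, and place the marks on their leaves. The edges at a node now correspond to the atoms of its clause.

Consider an edge between two original nodes, and let $I$ be the set of marks on one side. For $x\in\partial I$, the class $f(x)$ has members on both sides, so it contains one of the at most $r$ pairs identified along this edge. Since $f$ is injective, $|\partial I|\le r$. By primality, one side has at most one mark. This also holds for pendant edges. There are at least three marks, so every edge has exactly one side with two or more. Orient it towards that side.

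The oriented tree has a sink $t$, which is not one of the added leaves. Each edge at $t$ leads to at most one mark. So the clause $D'$ at $t$ has at least three atoms, and it is an instance of some $D\in\mathcal R$. Let $\iota(i)$ be the atom of $D'$ that leads to mark $i$. Then $\iota$ is injective and $\iota(0)=0$. For shared $x$, let $K_x$ be the set of variables of $D'$ in the class $f(x)$. These sets are disjoint.

For (M2), let $x\in C_i$ and choose $j\ne i$ with $x\in C_j$. Either mark $i$ is atom $\iota(i)$ itself, or a chain of identifications in $f(x)$ from mark $i$ to mark $j$ passes through that atom. In both cases $K_x$ meets $D'_{\iota(i)}$.

For (M1), join two members of $K_x$ by a chain of identifications. Since $T$ is a tree, each time the chain leaves $t$ it returns through the same atom. Its successive variables in $D'$ are therefore equal or adjacent.

Hence $C\preceq D'$. Each atom of $D'$ is a prefix of the corresponding atom of $D$, so $C\preceq D$. ∎

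**Rigidity** Let $v(C)$ be the number of variables of $C$, and let $w(C)=\sum_x\deg x=\sum_i|C_i|$.

**Lemma A.5.** *Let $C\preceq D$, both of size $m$, with $C$ $k$-full and $D$ of arity at most $k+s$. Number the atoms of $D$ so that $\iota$ is the identity. Then:*

1. *$v(C)\le v(D)$ and $w(C)-v(C)\le w(D)-v(D)$;*
2. *$|c_S(C)-c_S(D)|\le2s(m+1)$ for every type $S$.*

*In particular, if $s=0$, then $D$ is isomorphic to $C$.*

*Proof.* By (M1), we can order $K_x$ so that each member after the first shares an atom with an earlier one. So $K_x$ meets at most $1+\sum_{y\in K_x}(\deg y-1)$ atoms. By (M2), it meets at least $\deg x$ atoms. Hence
$$\deg x-1\le\sum_{y\in K_x}(\deg y-1).\tag{1}$$
The sets $K_x$ are disjoint and nonempty, so summing over $x$ gives part 1.

Put $e_x=\sum_{y\in K_x}\deg y-\deg x$. By (1), $e_x\ge|K_x|-1\ge0$. If $u$ variables of $D$ lie in no $K_x$, then
$$u+\sum_xe_x\le w(D)-w(C)\le s(m+1).$$
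If $e_x=0$, then $K_x$ is a single variable of the same type as $x$. Discard all these matched pairs. At most $\sum_x e_x$ variables of $C$ remain, and at most $u+2\sum_x e_x$ variables of $D$. This proves part 2.

If $s=0$, all type counts agree. Each atom of $D$ then has $k$ distinct variables among at most $k$ arguments, so $D$ is isomorphic to $C$. ∎

**Extension** Consider three operations on a $(k,n)$-brick $C$, where $n\ge2$.

* **(E1)** Choose $k$ variables that do not form one of the sets $C_i$, and add a body atom on them.
* **(E2)** Choose $x$ of degree at least four. Distribute its occurrences between new variables $x_1,x_2$, at least two each. Add a body atom on $x_1,x_2$, followed by $k-2$ other variables of $C$.
* **(E3)** If $k\ge3$, choose $x$ of degree at least three. Distribute its occurrences among new variables $x_1,x_2,x_3$, at least one each. Add a body atom on $x_1,x_2,x_3$, followed by $k-3$ other variables of $C$.

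**Lemma A.6.** *Each operation gives a $(k,n+1)$-brick having $C$ as a minor. If $k\ge3$, some operation applies. If $v(C)\ge\max\{k+2,5\}$, then (E1) or (E2) applies, and plugging $\mathtt{True}$ or $\mathtt{Equal}$, respectively, into the new atom gives back $C$.*

*Proof.* The new clause is $k$-full. It has $C$ as a minor: take the $x_j$ as $K_x$, and singletons for all other variables. The statement about plugging is immediate.

For primality, split the atoms into $I\cup\{p\}$ and $I'$, where $p$ is the new atom, $|I|\ge1$ and $|I'|\ge2$. If $|I|\ge2$, more than $k$ variables cross between $I$ and $I'$ in $C$. Each unsplit one still crosses. If $x$ crossed, then some $x_j$ occurs in $I'$ and in $p$, so it crosses instead.

Now let $I=\{i\}$. For (E1), atoms $i$ and $p$ together contain at least $k+1$ variables. Each is shared in $C$, so it occurs in $I'$. For (E2) and (E3), the at least $k-1$ variables of $C_i\setminus\{x\}$ cross, and so do at least two of the $x_j$.

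Finally, suppose (E1) does not apply, and let $v=v(C)$. Every $k$-set of variables is then an atom, so every degree is at least $\binom{v-1}{k-1}$. This is at least $k$ if $v>k$, and at least four if $v\ge\max\{k+2,5\}$. If $v=k$, every degree equals $n+1\ge3$. Both claims about applicability follow. ∎

**Seeds** For $k\ge3$, applying (E3) to the variable $X_k$ of $\mathfrak J_0$ gives the following $(k,3)$-brick, which has $k+2$ variables:
$$
\begin{aligned}
\mathfrak T:\ \mathrm H(X_1,\dots,X_k)\leftarrow{}&\overline{\mathrm B}_1(X_2,\dots,X_{k-1},Y,X_1)\wedge\overline{\mathrm B}_2(X_2,X_1,X_3,\dots,X_{k-1},Z)\\
&\wedge\overline{\mathrm B}_3(Y,X_k,Z,X_1,\dots,X_{k-3}).
\end{aligned}
$$
For $k=2$, we use three rules with head $\mathrm H(X,Y)$, whose body atoms have the following argument lists:
$$
\begin{array}{ll}
\mathfrak S:&(Y,Z),\ (Z,X),\ (Y,X);\\
\mathfrak K:&(Y,Z),\ (Z,X),\ (Y,W),\ (W,X),\ (W,Z);\\
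\mathfrak W:&(Y,Z),\ (Z,X),\ (Y,W),\ (W,X),\ (W,U),\ (U,Z),\ (U,X).
\end{array}
$$
The graph of $\mathfrak K$ is $K_4$ and that of $\mathfrak W$ is the wheel on five vertices, so both are bricks. Plugging $\mathtt{Equal}$ and $\mathtt{True}$ into the last two atoms, in this order, turns $\mathfrak W$ into $\mathfrak K$ and $\mathfrak K$ into $\mathfrak S$. In $\mathfrak S$, plugging $\mathtt{Equal}$ into atom 2 gives $\mathfrak J_0$, while plugging $\mathtt{True}$ into atom 3 gives a copy of $\mathfrak J_1$.

The prescribed member of $\mathcal R_{k,m}$, called its *seed*, is:

* $\mathfrak J_0$, if $m=2$;
* $\mathfrak S$, if $k=2$ and $m\in\{3,4\}$;
* $\mathfrak K$, if $k=2$ and $m\in\{5,6\}$;
* otherwise, any $(k,m)$-brick grown by (E1) and (E2) from $\mathfrak T$ (if $k\ge3$) or from $\mathfrak W$ (if $k=2$).

The last choice exists by Lemma A.6, since the number of variables never decreases. In every case, repeated plugging shows that the seed alone derives $\mathfrak J_0$ or $\mathfrak T$.

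**Proof of Theorem 4.1** We prove part 1 through four claims. Consider the clauses
$$
\begin{array}{ll}
(\gamma)&P(X_1,\dots,X_k)\leftarrow Q(X_2,\dots,X_k,X_1),\\
(\tau)&P(X_1,\dots,X_k)\leftarrow Q(X_2,X_1,X_3,\dots,X_k),
\end{array}
$$
and let $(\varepsilon)$ be $(\gamma)$ with $X_1$ and $X_2$ merged.

*Claim 1. A set that derives $\mathfrak J_0$ or $\mathfrak T$ derives $(\gamma)$, $(\tau)$ and $(\varepsilon)$.*

In $\mathfrak J_0$, plugging $\mathtt{True}$ or $\mathtt{Equal}$ into atom 2 gives $(\gamma)$ or $(\varepsilon)$. Plugging $\mathtt{True}$ into atom 1 gives $(\tau)$.

In $\mathfrak T$, plugging $\mathtt{Equal}$ into atom 3 merges $Y$ with $X_k$. Then plugging $\mathtt{True}$ or $\mathtt{Equal}$ into atom 2 gives $(\gamma)$ or $(\varepsilon)$. Next, plugging $\mathtt{Equal}$ into $(\gamma)$ gives the fact whose only constraint is that arguments 2 and 3 are equal. Resolving atom 3 of $\mathfrak T$ with this fact merges $X_k$ with $Z$. Plugging $\mathtt{True}$ into atom 1 then gives $(\tau)$.

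*Claim 2. A set that derives $(\gamma)$, $(\tau)$, $(\varepsilon)$ and all $\mathfrak A_h$ derives all $k$-wirings.*

The cycle and the transposition generate the symmetric group, so the arguments of a $k$-ary head can be permuted at will. With $(\varepsilon)$, any two of them can be merged. By (D2), the identity permutation yields the padding clauses $P(X_1,\dots,X_k)\leftarrow Q(X_1,\dots,X_h)$ and the fact $P(X_1,\dots,X_k)\leftarrow$. Applying $\mathfrak A_{k-1}$ and then padding replaces the last head argument by a fresh variable. After permuting, this can be done at any position.

To derive $P(\mathbf U)\leftarrow Q(\mathbf V)$, pad $Q$ to arity $k$ and merge the positions at which $\mathbf V$ repeats a variable. Keep one position for each variable common to $\mathbf U$ and $\mathbf V$, and make all other positions fresh. Move each kept variable to its first position in $\mathbf U$, and merge the positions at which $\mathbf U$ repeats a variable. Apply $\mathfrak A_{|\mathbf U|}$ if $|\mathbf U|<k$. Wirings with an empty body follow by plugging $\mathtt{True}$.

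*Claim 3. A set that derives all $k$-wirings and a copy of every $(k,n)$-brick with $2\le n\le m$ is complete for $\mathcal F^k_m$.*

We use induction on the size $n$ of $C\in\mathcal F^k_m$. If $n\le1$, then $C$ is a wiring. If $C$ is $k$-prime, apply Lemmas A.3 and A.2. Otherwise there is a set $I$ of body atoms with $2\le|I|\le n-1$ and $|\partial I|\le k$. Let $\mathbf Z$ list $\partial I$, or be one fresh variable if $\partial I$ is empty. For a fresh predicate $Q$, form the clause with head $Q(\mathbf Z)$ and body $I$, and the clause obtained from $C$ by replacing $I$ with $Q(\mathbf Z)$. Both have arity at most $k$ and size less than $n$, and their resolvent is $C$.

*Claim 4. If $b(k,m)\ge1$, a set that derives all $k$-wirings and a copy of every $(k,m)$-brick is complete for $\mathcal F^k_m$.*

By Lemma A.2, it derives all $(k,m)$-bricks. If $k\ge3$, Lemmas A.6 and A.2 give all smaller bricks by downward induction. If $k=2$ and $m\ge7$, the same induction gives the bricks of sizes $7,\dots,m$, including $\mathfrak W$. Plugging then gives copies of the remaining bricks $\mathfrak K$, $\mathfrak J_0$ and $\mathfrak J_1$. If $(k,m)=(2,5)$, we start plugging from $\mathfrak K$, and if $m=2$ there are no smaller bricks. Claim 3 now applies.

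By Claims 1 and 2, $\mathcal R_{k,m}$ derives all $k$-wirings. If $b(k,m)\ge1$, it is complete by Claim 4. Otherwise $k=2$ and $m\in\{3,4,6\}$. The seed then derives a copy of every brick of size at most $m$, and Claim 3 applies. Completeness and (D1) give part 1.

For part 2, let $C$ be a $(k,m)$-brick with distinct predicates. Lemma A.4 gives $D\in\mathcal R$ with $C\preceq D$. The size of $D$ must be $m$, so $D$ is isomorphic to $C$ by Lemma A.5. Thus $\mathcal R$ has at least $b(k,m)$ members of head arity $k$. Moreover, for each $1\le h\le k$, defining $P(X_1,\dots,X_h)\leftarrow Q(X_1,\dots,X_h)$ requires a member of head arity $h$. Hence $|\mathcal R|\ge k-1+\max\{1,b(k,m)\}$. ∎

## B Trade-offs

**Proof of Theorem 4.3** Put $r=k+s$. For the upper bounds, we include all $r$-wirings, which are not joins. By Lemmas A.2 and A.3, it then suffices that every $k$-full clause of size $m$ be a minor of a chosen join. For the lower bounds, Lemma A.4 shows that every $r$-prime clause of $\mathcal F^k_m$ must be a minor of a join. In particular, there is at least one join, because of $\mathfrak J_0$.

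*Exact lower bound.* Let $m=2$ and $q=\lfloor k/2\rfloor$. We have $v(\mathfrak J_j)=k+j$ and $w(\mathfrak J_j)=3k$. If $\mathfrak J_j\preceq D$, Lemma A.5 gives $k+j\le v(D)$ and $2k-j\le3r-v(D)$. Thus
$$v(D)-k-3s\le j\le v(D)-k.$$
Each join therefore serves at most $3s+1$ of the $q+1$ values of $j$.

*Exact upper bound.* For $0\le a\le q$, let $D^a$ be the $r$-full clause of size two with $a$ variables of each two-element type and $r-2a$ of type $012$. We show that $\mathfrak J_j\preceq D^a$ whenever $0\le j\le q$ and $a-2s\le j\le a+s$.

Suppose $j=a+t$ with $0\le t\le s$. Match $a$ variables of each two-element type directly. There remain $3t+k-2j=k-2a+t\le r-2a$ variables of $\mathfrak J_j$, and each can receive its own variable of type $012$.

Suppose $j=a-t$ with $0\le t\le2s$. Match $j$ variables of each two-element type directly. List the $3t$ unused ones by type as $01,02,12,01,\dots$, and group them into $\lfloor3t/2\rfloor$ disjoint consecutive pairs. Each pair is connected and meets all three atoms. With the variables of type $012$, this gives $r-2a+\lfloor3t/2\rfloor$ disjoint such sets. We need $k-2a+2t$ of them, and there are enough because $\lceil t/2\rceil\le s$.

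Now split $\{0,\dots,q\}$ into $\lceil(q+1)/(3s+1)\rceil$ intervals $[\ell,u]$ with $u-\ell\le3s$. Each is served by $D^a$ with $a=\min\{\ell+2s,u\}$.

*Counting full clauses.* For general $m$, all constants below depend only on $m$. Let $\mathcal S$ be the family of the $2^{m+1}-m-2$ subsets of $\{0,\dots,m\}$ with at least two elements. Up to names and argument order, the $k$-full clauses of size $m$ with numbered atoms are the nonnegative integer solutions of
$$\sum_{S\in\mathcal S,\ i\in S}c_S=k\qquad(0\le i\le m).\tag{2}$$
The left-hand side maps $\mathbb Z^{\mathcal S}$ onto $\mathbb Z^{m+1}$, since each unit vector is the difference between the images of a triple and a pair. Hence the integer solutions form a coset of a fixed lattice of rank $|\mathcal S|-(m+1)=d$. Choose $d$ *free* coordinates that determine a solution. The other coordinates are affine functions of these, with linear parts independent of $k$.

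*General upper bound.* Let $t=\lfloor s/2^m\rfloor+1$, so that $t\ge(s+1)/2^m$. Round each coordinate of a nonnegative integer solution up to a multiple of $t$. The rounded vector describes a clause of arity at most $k+2^m(t-1)\le r$, which has the original clause as a minor. The free coordinates have at most $(k/t+2)^d$ roundings. Given one of these, every other coordinate lies in an interval of length $O(t)$, and so has $O(1)$ roundings. Hence $O(1+(k/(s+1))^d)$ joins suffice.

*General lower bound.* The real vector $c^*$ with all coordinates equal to $k/(2^m-1)$ satisfies (2). If $|I|=a$ with $2\le a\le m-1$, then $|\partial I|$ is a sum of
$$(2^a-1)(2^{m+1-a}-1)\ge\tfrac98\,2^m$$
coordinates, and this sum exceeds $9k/8$ at $c^*$. Consider the integer solutions within distance $k/2^{m+5}$ of $c^*$ in every coordinate. They are nonnegative, and each such sum exceeds $17k/16$. They are the points of a coset of a fixed rank-$d$ lattice in a $d$-dimensional ball of radius proportional to $k$. So there are $\Omega(k^d)$ of them when $k\ge k_0(m)$.

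If also $s\le k/16$, all these solutions describe $r$-prime clauses. By Lemma A.5, applied to the free coordinates for each choice of $\iota$, one join has at most $m!\,(4s(m+1)+1)^d$ of them as minors. Hence $\Omega((k/(s+1))^d)$ joins are needed. If $k<k_0(m)$ or $s>k/16$, then $k/(s+1)$ is bounded, and the need for one join gives the claim. ∎

**Proof of Theorem 4.4** Put $g=\lfloor(M-1)/(m-1)\rfloor$.

*Lower bound.* Each join $D\in\mathcal R$ is the result of a tree with nodes in $\mathcal F^k_m$. Merge every subtree without open atoms into its parent. This only deletes atoms and merges variables, so the nodes stay in $\mathcal F^k_m$. Their sizes $n_t$ are now positive, and the size of $D$ is $1+\sum_t(n_t-1)\le M$. So at most $g$ nodes have size $m$.

Replace each join by its nodes, read as proto-rules. By (D1) and (D2), the new set is complete, and its members have arity at most $k$ and size at most $m$. By Theorem 4.1, at least $b(k,m)$ of them have size $m$. So $\mathcal R$ has at least $b(k,m)/g$ joins.

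*Upper bound.* We first show that attaching facts to atoms $2,\dots,m$ turns any brick $C$ into a permutation clause. We use the theorem of Menger (1927): if no set of fewer than $k$ vertices meets every path between two vertex sets of a finite graph, then $k$ disjoint paths join them. One-vertex paths are allowed.

Apply this to $C_0$ and $C_1$ in the adjacency graph. Suppose a set $Z$ with $|Z|<k$ meets all paths between them. Let $I$ consist of the atoms containing a variable reachable from $C_0\setminus Z$ while avoiding $Z$. Then $0\in I$, $1\notin I$ and $\partial I\subseteq Z$. This is impossible, since fullness and primality give $|\partial I|\ge k$ for every nonempty proper set of atoms.

So there are $k$ disjoint paths, and each contains exactly one variable of $C_0$ and one of $C_1$. Consecutive variables on a path therefore share an atom numbered at least 2. Attach to each such atom the fact that merges those of its arguments lying on a common path. Each path collapses to one variable, and different paths stay distinct. The result is a permutation clause.

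Now divide representatives of the bricks into $\lceil b(k,m)/g\rceil$ groups of at most $g$. Chain each group, attaching each brick to atom 1 of the previous one. The result has size at most $g(m-1)+1\le M$. Let $\mathcal R$ consist of these results and all $k$-wirings. By (D1) and (D2), $\mathcal R[\mathcal P]\subseteq\mathcal F^k_m[\mathcal P]$.

Turning all bricks of a chain but one into permutations shows that $\mathcal R$ derives a copy of the remaining brick. By Claim 4, $\mathcal R$ is complete, which gives the reverse inclusion. ∎

## C Number of Bricks

**Proof of Corollary 4.2** Part 1 and the description in part 2 follow from Lemma A.1. The remark after that lemma gives the values for $3\le m\le6$. The only 3-connected simple graph with eight edges is the wheel on five vertices, which has two edge orbits. Those with nine edges are $K_5$ minus an edge, the prism and $K_{3,3}$, with two, two and one edge orbits. Thus $b(2,7)=2$ and $b(2,8)=5$.

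For part 3, Theorem 4.1 gives $J(k,m,0)=\max\{1,b(k,m)\}$. Now apply Theorem 4.3 with $s=0$, noting that $d\ge1$.

For part 4, fix $k$ and let $m\ge3$. A brick has at most $k(m+1)$ variables, and by primality its atoms have distinct variable sets. Hence
$$b(k,m)\le(m+1)\binom{(k(m+1))^k}{m+1}\le m^{(k-1)m}e^{O(m)}.$$

For the lower bound, grow $\mathfrak T$ or $\mathfrak W$, using (E2) whenever possible and (E1) otherwise. The size $n$ and the number $v$ of variables satisfy $2v\ge n+1$ throughout. Indeed, this holds at the start, and (E2) increases both $n$ and $v$ by one. If (E2) does not apply, all degrees are at most three. Then $3v\ge2(n+1)$, so $2v\ge n+2$ before the step.

Stop at $n=\lceil m/\log m\rceil$, where $v=\Theta(m/\log m)$. At least $A=\binom vk-n-1=m^{k-o(1)}$ sets of $k$ variables are not yet atoms. By (E1), adding any $m-n$ of them gives a $(k,m)$-brick. At most $v!=e^{O(m)}$ of these choices lie in one isomorphism class. Therefore
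$$b(k,m)\ge\frac1{v!}\binom A{m-n}\ge e^{-O(m)}\Big(\frac Am\Big)^{m-n}=m^{(k-1-o(1))m}.$$
The two bounds prove part 4. ∎
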